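# A Short Proof That Greedy Selection with Small Random Samples Misses the Optimal Subset

Claude

*Autonomous unpublished manuscript*

**Abstract**—Greedy methods for weak submodular maximization are often accelerated by searching only a random sample of the ground set in each iteration. Hashemi, Vikalo, and de Veciana showed that if the samples are a vanishing fraction of the ground set, then the probability of returning the optimal subset tends to zero. Their proof factors this probability over the iterations and evaluates the factors separately for sampling with and without replacement. In this paper, we replace these computations by one symmetry argument, which shows that the success probability is at most the fraction of the ground set sampled in the last iteration. The bound holds in every dimension, needs fewer hypotheses, and can be attained with equality. We also derive the accompanying results on fixed and progressively increasing sampling sizes.

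**Index Terms**—weak submodular optimization, stochastic greedy algorithms, exact identification, subset selection

## I. Introduction

We consider choosing $k$ of $m$ elements so as to maximize a monotone set function. The Greedy algorithm uses $\mathcal O(mk)$ function evaluations for this task. Its randomized variants inspect only $r_i$ uniformly sampled candidates in iteration $i=0,\dots,k-1$, and lose little in expected objective value. The main theorem of Hashemi, Vikalo, and de Veciana [1, Theorem 2] shows that they do lose the ability to find the optimal subset. It states that if $m,k\to\infty$ with $\max_i r_i<m-k$ and $r_i/m\to0$ in all iterations, then the probability of exact identification tends to zero.

Our main contribution, Theorem 1, is a direct proof of the stronger statement
$$\Pr(\text{exact identification})\le \frac{r_{k-1}}{m}.$$
The proof takes one paragraph, invokes no lemma, and does not distinguish between sampling with and without replacement.

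The rest of the paper is not needed for that proof. There we recover the other results of [1, Section III] on fixed and progressive schedules, obtain an exponential rate of decay, and examine which conclusions depend on the sampling convention.

### A. Related Work

Nemhauser et al. [4] proved the $1-1/e$ guarantee of Greedy, and Das and Kempe [5] extended it to weak submodular objectives. Mirzasoleiman et al. [6] introduced Stochastic-Greedy, which uses a fixed sampling size. Khanna et al. [7] analyzed it under weak submodularity, and Hassidim and Singer [8] gave guarantees that hold with high probability. These results concern the value of the selected subset.

Exact identification was studied in [1] and in its conference and journal versions [2], [3]. We know of no proof of the theorem by other authors. Our comparisons and statement numbers refer to [1], where the argument has three stages:

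1. A chain-rule lemma writes the success probability as a product of $2k$ conditional probabilities.
2. The $k$ factors that describe the sampling are computed in closed form, once with replacement and once without.
3. In each case the last of these factors is retained and its limit is evaluated.

The corollary for fixed sampling sizes uses a further inequality, proved by calculus in an appendix.

The idea that the last iteration is the bottleneck is due to [1], and we keep it. The simplification is to follow a single optimal element that is still missing before that iteration. Such an element exists whether or not the earlier choices were correct, so the factorization is unnecessary. Symmetry bounds its chance of being sampled, so the closed forms, the case distinction, and the limit computations are unnecessary as well.

### B. Organization

Section II describes the problem and the algorithm. Section III proves the main theorem and its consequences, and Section IV concludes. The supplementary material explains why a separate claim of [1] about sparse recovery cannot be proved as stated.

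## II. Background

### A. Notation

Sets are written in calligraphic type, and vectors and matrices in bold. The ground set is $\mathcal X=\{1,\dots,m\}$, and $1\le k<m$. Logarithms are natural.

### B. Weak Submodular Maximization

Let $f:2^{\mathcal X}\to\mathbb R$ be monotone, meaning that $\mathcal S\subseteq\mathcal T$ implies $f(\mathcal S)\le f(\mathcal T)$. Write $f_j(\mathcal S)=f(\mathcal S\cup\{j\})-f(\mathcal S)$ for the marginal gain of $j$. The problem $\mathcal P(m,k)$ is
$$\underset{\mathcal S\subseteq\mathcal X}{\text{maximize}}\quad f(\mathcal S)\qquad\text{subject to}\quad|\mathcal S|\le k.$$
Weak submodularity limits how much $f_j(\mathcal S)$ can grow as $\mathcal S$ grows. Our arguments do not need this property.

As in [1], we assume that $\mathcal P(m,k)$ has a unique solution $\mathcal S^\star$. Then $|\mathcal S^\star|=k$, since otherwise adding any element would give a second solution.

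### C. Greedy with Random Sampling

We study the following procedure, which is Algorithm 2 of [1].

> **Algorithm 1.** Given positive integers $r_0,\dots,r_{k-1}$, start from $\mathcal S^{(0)}=\emptyset$. For $i=0,\dots,k-1$:
>
> 1. Independently of the earlier iterations, make $r_i$ uniform draws from $\mathcal X$, with or without replacement. Let $\mathcal R^{(i)}$ be the set of elements drawn. If $r_i\ge m$, take $\mathcal R^{(i)}=\mathcal X$.
> 2. Choose $j\in\mathcal R^{(i)}$ maximizing $f_j(\mathcal S^{(i)})$, and set $\mathcal S^{(i+1)}=\mathcal S^{(i)}\cup\{j\}$.
>
> Return $\mathcal S^{(k)}$.

Stochastic-Greedy corresponds to the constant schedule $r_i=\frac mk\log\frac1\epsilon$, where $e^{-k}\le\epsilon\le e^{-k/m}$.

## III. Analysis of Success Probability

**Definition 1.** Algorithm 1 *succeeds* if $\mathcal S^{(k)}=\mathcal S^\star$.

Before the last iteration, the algorithm has not had time to collect all of $\mathcal S^\star$. The last sample favors no element, and so it is unlikely to contain a particular missing one. This observation gives the main theorem.

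**Theorem 1.** *For every schedule, and for sampling with or without replacement,*
$$\Pr\big(\mathcal S^{(k)}=\mathcal S^\star\big)\le\frac{\mathbb E|\mathcal R^{(k-1)}|}{m}\le\frac{r_{k-1}}{m}.\tag{1}$$
*In particular, the success probability tends to zero along any sequence of problems $\mathcal P(m,k)$ with $r_{k-1}/m\to0$.*

*Proof.* Condition on the first $k-1$ iterations. They select at most $k-1$ elements, so we can fix some $j\in\mathcal S^\star\setminus\mathcal S^{(k-1)}$. Success requires $j\in\mathcal R^{(k-1)}$. All $m$ elements of $\mathcal X$ are equally likely to lie in this fresh sample, and these $m$ probabilities sum to $\mathbb E|\mathcal R^{(k-1)}|\le r_{k-1}$. Hence (1) holds conditionally on every history, and therefore unconditionally. ∎

Theorem 1 contains [1, Theorem 2]. It uses the hypothesis $r_i/m\to0$ only at $i=k-1$, the index at which [1] also applies it. It needs neither $\max_i r_i<m-k$ nor $k\to\infty$, and it holds for any rule that chooses one element from each sample.

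The bounds of [1, Corollary 2.1] now follow by substitution.

**Corollary 1.1.** *Let $r_i=r$ for all $i$, fix $\alpha\in(0,1)$, and let $m,k\to\infty$.*

1. *If $r\le k^{\alpha-1}m$, the success probability is at most $k^{\alpha-1}$, and so tends to zero.*
2. *If $r\le\alpha m$, the success probability is at most $\alpha$. For sampling with replacement, moreover,*
$$\limsup_{m,k\to\infty}\Pr\big(\mathcal S^{(k)}=\mathcal S^\star\big)\le1-e^{-\alpha}<0.64.\tag{2}$$

*Proof.* The bounds $k^{\alpha-1}$ and $\alpha$ are instances of (1). With replacement,
$$\frac{\mathbb E|\mathcal R^{(k-1)}|}{m}=1-\Big(1-\frac1m\Big)^r\le1-\Big(1-\frac1m\Big)^{\alpha m}\longrightarrow1-e^{-\alpha}.\qquad∎$$

Section III-C shows that (2) can fail without replacement.

### A. Rate of Decay

Following several missing elements at once gives an exponentially small bound.

**Proposition 1.** *If $r_i\le r\le m$ for all $i$, and $t=\min\{k,\lfloor m/r\rfloor\}$, then*
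$$\Pr\big(\mathcal S^{(k)}=\mathcal S^\star\big)\le t!\,(r/m)^t\le2^{1-t}.$$

*Proof.* Condition on the first $k-t$ iterations and fix $t$ elements of $\mathcal S^\star\setminus\mathcal S^{(k-t)}$. Success requires that they be selected in the last $t$ iterations, in one of $t!$ orders. The samples are independent, and each contains a prescribed element with probability at most $r/m$. Each order therefore has probability at most $(r/m)^t$, which proves the first inequality.

For the second, use $r/m\le1/t$. The sequence $t!/t^t$ starts at $1$, and its successive ratios are $(1+1/t)^{-t}\le1/2$. ∎

For Stochastic-Greedy with fixed $\epsilon$, the success probability thus decays exponentially in $k$.

### B. Progressively Increasing Random Sampling

By (1), success with probability close to one requires a last sample that covers almost all of $\mathcal X$. The Progressive Stochastic Greedy (PSG) algorithm of [1] meets this requirement through the schedule
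$$r_i=\min\Big\{m,\Big\lceil\frac{mL}{k-i}\Big\rceil\Big\},\qquad L=\log\frac1\epsilon\le k.$$
Let $p^{(i)}$ be the probability that $\mathcal R^{(i)}$ meets a prescribed set of $k-i$ elements. This is the chance that a new optimal element is available after $i$ correct selections.

The next result is [1, Theorem 3], where $L$ is taken to be an integer. The standard estimate from [6] proves it for both sampling modes at once.

**Proposition 2.** *For PSG,*
$$\prod_{i=0}^{k-1}p^{(i)}\ge(1-\epsilon)^{k-\lfloor L\rfloor}\ge1-k\epsilon.$$
*In particular, the product tends to one as $k\to\infty$ if $\epsilon=k^{-\alpha}$ with $\alpha>1$.*

*Proof.* The last $\lfloor L\rfloor$ iterations have $r_i=m$, and $p^{(i)}=1$ whenever $r_i=m$. Suppose $r_i<m$. Given that the preceding draws missed the prescribed set, each draw hits it with probability at least $(k-i)/m$. Hence $1-p^{(i)}\le e^{-r_i(k-i)/m}\le\epsilon$. Multiplying over $i$ gives the first inequality, and Bernoulli's inequality gives the second. ∎

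### C. Tightness and Sampling Conventions

We test the bounds on the modular function $f(\mathcal S)=|\mathcal S\cap\mathcal S^\star|$. For this objective, the algorithm selects a new optimal element whenever the sample contains one. It can fail only if, at some iteration $i$ preceded by correct selections, the sample misses all $t=k-i$ remaining optimal elements.

*Equality in (1).* Take $r_i=m$ for $i<k-1$, and sample without replacement. Exactly one optimal element is missing before the last iteration, so the success probability equals $r_{k-1}/m$ for every $r_{k-1}\le m$.

*The constant in (2).* The proof of [1, Corollary 2.1] treats sampling with replacement and describes the other case as analogous. When $r$ is proportional to $m$, however, the constant changes. Take $m=8k$ and $r=6k$, without replacement. A sample misses $t\le k$ prescribed elements with probability
$$\prod_{l=0}^{t-1}\frac{m-r-l}{m-l}\le4^{-t}.$$
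The success probability is therefore at least $1-\sum_{t\ge1}4^{-t}=2/3>0.64$.

*Sampling only unselected elements.* The algorithm and the formulas in the proof of [1, Theorem 2] sample from $\mathcal X$, but that proof also mentions sampling from $\mathcal X\setminus\mathcal S^{(i)}$. Our argument applies to this variant, with the $m$ elements of $\mathcal X$ replaced by the $m-k+1$ elements of $\mathcal X\setminus\mathcal S^{(k-1)}$. It gives
$$\Pr\big(\mathcal S^{(k)}=\mathcal S^\star\big)\le\frac{r_{k-1}}{m-k+1}.\tag{3}$$
Thus $r_{k-1}/m\to0$ again forces the success probability to zero, provided $\limsup k/m<1$.

For this variant the proviso cannot be dropped. Let $s\ge2$ be an integer, and take $k=s^3$, $d=s^2$, $m=k+d$, and $r_i=d-1$, without replacement. Then $r_i<m-k$, and $r_i/m\to0$ as $s\to\infty$. When $t$ optimal elements remain, the sample misses them with probability $d/\binom{d+t}{d-1}$. This is at most $2/d$ for $t=1$ and at most $6/d^2$ for $t\ge2$. The failure probability is then at most $2/d+6k/d^2$, which tends to zero.

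## IV. Conclusion

We showed that greedy selection with uniform sampling finds the optimal subset with probability at most $r_{k-1}/m$. This proves the main theorem of [1] in a sharp, non-asymptotic form. The argument uses only that an optimal element is missing before the last iteration and that the last sample treats all elements alike. Lower bounds on the success probability need information about the objective, since a sampled optimal element must also beat the other candidates.

## Supplementary Material

The supplement of [1] states a sparse recovery guarantee for PSG, which was the leading result of the earlier version of that paper. We show here that it does not hold for arbitrary sparse vectors. None of the results above depends on it.

Let $\mathbf A\in\mathbb R^{n\times m}$ have independent $\mathcal N(0,1/n)$ entries and columns $\mathbf a_j$. Let $\mathbf y=\mathbf A\mathbf x$, where $\mathbf x$ has $k$ nonzero entries. The claim is that, for $m>k^{3/2}$ and $\epsilon<\beta/k$, PSG returns the support of $\mathbf x$ with probability at least $1-2\beta$ once $n$ exceeds a threshold independent of $\mathbf x$.

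Under both the least-squares rule and the matching pursuit rule considered in [1], the first selected index maximizes the score $|\mathbf a_j^\top\mathbf y|/\|\mathbf a_j\|_2$ over $j\in\mathcal R^{(0)}$.

**Proposition 3.** *Fix $n\ge2$. Let $\mathbf x$ have entries $x_1=1$, $x_2=\dots=x_k=\tau$, and zeros elsewhere. Then*
$$\limsup_{\tau\downarrow0}\Pr\big(\mathcal S^{(k)}=\{1,\dots,k\}\big)\le\frac{r_0}{m}+\frac{k-1}{m-1}.$$

*Proof.* As in Theorem 1, $\Pr(1\in\mathcal R^{(0)})\le r_0/m$. We may assume $r_0<m$, and we condition on $1\notin\mathcal R^{(0)}$.

At $\tau=0$ we have $\mathbf y=\mathbf a_1$. Given $\mathbf a_1$, the scores of the indices $2,\dots,m$ are independent with a common continuous distribution, so they are almost surely distinct. By symmetry, the first selected index is uniform on $\{2,\dots,m\}$.

The scores are continuous in $\tau$, so almost surely the same index is selected for all sufficiently small $\tau$. By bounded convergence, the conditional probability that the first selected index lies in $\{2,\dots,k\}$ tends to $(k-1)/(m-1)$. Under our conditioning, success requires this event. ∎

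Take $k=100$, $m=10^4$, $\epsilon=e^{-10}$, and $\beta=0.01$. These values satisfy the hypotheses of the claim and give $r_0/m=0.1$. For every $n\ge2$, Proposition 3 provides a vector with exactly $k$ nonzero entries whose support is recovered with probability below $0.11$, whereas the claimed bound is $0.98$.

The step that fails in [1] is the inequality $\|\mathbf A_{\mathcal T}^\top\mathbf r\|_2\ge\sigma_{\min}(\mathbf A_{\mathcal T})\|\mathbf r\|_2$. Here $\mathbf r$ is the residual, and $\mathbf A_{\mathcal T}$ consists of the sampled support columns not yet selected. The inequality is valid when $\mathbf r$ lies in the span of these columns, but the residual also has components from support columns outside the sample.
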